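# Residual-Based Error Bounds from One Integral over a Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a neural network solution to a linear differential equation can be bounded by its residual, however the network was trained. Liu, Huang and Protopapas proved a tight and a loose bound of this kind for ordinary differential equations (ODEs) with constant coefficients, as well as elementwise and norm bounds for systems. This paper gives a simpler, self-contained proof of all four bounds, with the same constants. The fundamental theorem of calculus expresses the error as one integral over a simplex. Taking the modulus of the integrand gives the tight bound, and enlarging the simplex gives the loose bound. The one-variable case of the same computation handles systems.

## 1 Introduction

A physics-informed neural network (PINN) is trained to make the residual of a differential equation small. The residual can be computed, while the error usually cannot. A guarantee of accuracy therefore needs an inequality between the two.

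The main theorem of Liu et al. (2023) is such an inequality for linear ODEs with constant coefficients:

$$|\eta(t)|\le \mathcal B_{tight}(t)\le \mathcal B_{loose}(t).$$

This is their Eq. 11, and their Eqs. 15 and 16 are the counterparts for systems. These are the statements proved in their supplementary material. The proofs split the problem into first-order equations and carry an estimate from each equation to the next.

Our contribution is a proof in which no estimate is iterated. We give each characteristic root its own integration variable, so that the whole differential operator becomes one mixed partial derivative. Integrating this derivative yields an exact formula, from which each scalar bound follows in one line. The tools are classical, and the contribution lies in the shorter route to the bounds.

Section 2 fixes notation. Section 3 credits the ideas we use, and Section 4 compares our argument with existing ones. Section 5 states the bounds for ODEs, and Section 6 treats first-order partial differential equations (PDEs). Section 7 gives examples. The ODE bounds are proved in Appendices A and B, and the entire proof of the main inequality is Appendix A.1.

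## 2 Symbols and Notations

Let $\mathcal L$ be a linear differential operator of order $n$ on $I=[0,T]$. The exact solution $v$ and the network solution $u$ satisfy

$$\mathcal Lv=f,\qquad \mathcal Lu=f+r,$$

where $r$ is the residual. Functions and coefficients may be complex, and vector-valued functions are set in bold. We take $u,v\in C^n(I)$. The proofs are unchanged if the derivatives of order $n-1$ are only absolutely continuous, with maxima read as essential suprema.

For $t\ge0$, define the simplex

$$\Delta_m(t):=\{s\in[0,\infty)^m:\ |s|\le t\},\qquad |s|:=s_1+\dots+s_m. \tag{1}$$

Its volume is $t^m/m!$, because passing to partial sums maps it, with Jacobian $1$, onto one of the $m!$ ordered parts of $[0,t]^m$. By convention, $\Delta_0(t)$ is a point of volume $1$ and empty products equal $1$.

### 2.1 Initial Conditions

As in Liu et al. (2023), the network is assumed to match the initial data exactly. Appendix A.2 removes this assumption for a single ODE.

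### 2.2 Error and Error Bound

The error $\eta:=u-v$ satisfies

$$\mathcal L\eta=r,\qquad \eta(0)=\eta'(0)=\dots=\eta^{(n-1)}(0)=0. \tag{2}$$

An error bound is a majorant of $|\eta|$ that depends only on $\mathcal L$ and $r$. We write $R_{\max}:=\max_I|r|$. Table 1 lists the steps behind each bound.

**Table 1: Overview of the two proofs.**

| Step | Liu et al. (2023) | This paper |
|---|---|---|
| Formula for $\eta$ | Invert each first-order factor and compose | Integrate one mixed derivative |
| Tight bound | Prove an operator inequality and iterate it by monotonicity | Triangle inequality |
| Loose bound | Commute the operators, treat two cases, and iterate again | Enlarge the domain |
| Systems | Induct along each Jordan chain | Triangle inequality |

## 3 Literature Review

Lagaris et al. (1998) solved differential equations with neural networks, and Raissi et al. (2019) introduced the name PINN. Hillebrecht and Unger (2022) bounded the error of PINNs for ODEs in terms of the residual. Huseynov et al. (2026) obtained upper and lower bounds, using the variation-of-constants formula among other tools. Appendix B starts from that classical formula.

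The same question is studied under the name Hyers–Ulam stability. Miura et al. (2003) obtained the stability constant $\prod_j|\operatorname{Re}\lambda_j|^{-1}$ on the real line when no characteristic root $\lambda_j$ lies on the imaginary axis. Baias and Popa (2021) studied the best constant for distinct roots. Boutarfass et al. (2026) determined it for arbitrary multiplicities.

Integrals of exponentials over simplices are also classical. They appear in the Genocchi–Hermite formula for divided differences (see de Boor, 2005). Jawecki (2020) bounded Krylov errors using the older fact that a divided difference of the exponential is dominated by the one at the real parts of the nodes. Using one variable for each first-order factor is familiar from exponential box splines (Ron, 1988). Our identity (7) belongs to this family, and we do not claim it as a new solution formula.

## 4 Existing Work

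Liu et al. (2022) derived bounds in terms of $R_{\max}$ by repeated use of integrating factors. Liu et al. (2023) organized that method into an operator calculus and proved the bounds considered here. Their argument is elementary, but it runs three separate recursions on inequalities: for the tight bound, for the loose bound, and for Jordan blocks.

Another route is to construct the Green's function and then estimate it. Camporesi (2010) constructs it from the factorization of the operator. Boutarfass et al. (2026) compute it by variation of parameters and the inverse of a confluent Vandermonde matrix. To reach $\mathcal B_{tight}$ and $\mathcal B_{loose}$ from either construction, one must still compare this kernel with the kernel for the real parts of the roots, and then bound the integral of the latter.

Our scalar proof never forms that one-variable kernel. With all $n$ variables kept, the weight is a single exponential, whose modulus is explicit and whose integral over a product set factors. Repeated roots need no separate treatment. Beyond the factorization of the characteristic polynomial, we use only the fundamental theorem of calculus, Fubini's theorem and the volume of a simplex. No cited result enters the proofs.

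## 5 Error Bound for ODE

### 5.1 Single Linear ODE with Constant Coefficients

Write $D=\mathrm d/\mathrm dt$ and

$$\mathcal L=D^n+a_{n-1}D^{n-1}+\dots+a_0=\prod_{j=1}^n(D-\lambda_j),\qquad \mu_j:=\operatorname{Re}\lambda_j.$$

The operator is *semi-stable* if every $\mu_j\le0$. In that case, let $Z$ count the indices with $\mu_j=0$, and set

$$\mathcal B_{loose}(t):=R_{\max}\,\frac{t^Z}{Z!}\prod_{j:\,\mu_j<0}\frac1{-\mu_j}. \tag{3}$$

This is the constant in Algorithm 1 and the supplement of Liu et al. (2023). For arbitrary roots, define

$$\mathcal I_\mu\psi(t):=e^{\mu t}\int_0^te^{-\mu\tau}\psi(\tau)\,\mathrm d\tau=\int_0^te^{\mu s}\psi(t-s)\,\mathrm ds, \tag{4}$$

$$\mathcal B_{tight}:=\mathcal I_{\mu_n}\cdots\mathcal I_{\mu_1}|r|. \tag{5}$$

**Proposition 1** (Liu et al., 2023, Eq. 11). *Let $\eta$ satisfy Eq. 2. For all $t\in I$,*

$$|\eta(t)|\le\mathcal B_{tight}(t)\le\mathcal B_{loose}(t). \tag{6}$$

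*The first inequality holds for all roots, and the second holds whenever $\mathcal L$ is semi-stable.*

Appendix A.1 proves the identity

$$\eta(t)=\int_{\Delta_n(t)}e^{\lambda\cdot s}\,r(t-|s|)\,\mathrm ds,\qquad \lambda\cdot s:=\sum_{j=1}^n\lambda_js_j, \tag{7}$$

and reads both inequalities off it.

The same proof gives a closed-form bound without semi-stability. Let $S$ be any set of indices with $\mu_j<0$, let $m$ be the number of indices outside $S$, and let $\alpha:=\max(0,\mu_1,\dots,\mu_n)$. Appendix A.2 shows that

$$\mathcal B_{tight}(t)\le R_{\max}\,e^{\alpha t}\,\frac{t^m}{m!}\prod_{j\in S}\frac1{-\mu_j}. \tag{8}$$

The case $S=\emptyset$ parallels a Krylov estimate in Jawecki (2020, Corollary 4).

### 5.2 System of Linear ODEs with Constant Coefficients

For the system $\mathbf v'+A\mathbf v=\mathbf f$, the error satisfies $\boldsymbol\eta'+A\boldsymbol\eta=\mathbf r$ and $\boldsymbol\eta(0)=\mathbf 0$. Write $A=PJP^{-1}$, where $J$ has Jordan blocks $J_k$ with eigenvalues $\lambda_k$, and put $\mu_k:=\operatorname{Re}\lambda_k$.

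Let $\boldsymbol{\mathcal I}$ be the block-diagonal matrix of operators with the same block sizes as $J$, whose $k$-th block is upper triangular with $\mathcal I_{-\mu_k}^{m+1}$ on the $m$-th superdiagonal. Here $m=0$ is the main diagonal. A superscript $|\cdot|$ takes the modulus of every entry, $\preceq$ compares entry by entry, and $\mathbf 1$ is the all-ones vector.

**Proposition 2** (Liu et al., 2023, Eqs. 15 and 16). *For all $t\in I$ and every $p$-norm, $1\le p\le\infty$,*

$$\boldsymbol\eta^{|\cdot|}(t)\preceq P^{|\cdot|}\,\boldsymbol{\mathcal I}\big[(P^{-1})^{|\cdot|}\,\mathbf r^{|\cdot|}\big](t), \tag{9}$$

$$\|\boldsymbol\eta(t)\|\le\operatorname{cond}(P)\,\big\|\boldsymbol{\mathcal I}\big[\|\mathbf r\|\mathbf 1\big](t)\big\|, \tag{10}$$

*where $\operatorname{cond}(P)=\|P\|\,\|P^{-1}\|$ in the induced norm.*

The proof is in Appendix B. It covers every norm that is monotone in the moduli of the entries and satisfies $|x_i|\le\|\mathbf x\|$. The original proof uses the same two properties implicitly. Some such condition is necessary: in dimension one, with $A=0$, $r=1$ and $\|x\|=|x|/2$, Eq. 10 would read $t/2\le t/4$.

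### 5.3 Nonlinear ODE

For $\mathcal Lv+\varepsilon v^k=f$, Liu et al. (2023) expand $v$ in powers of $\varepsilon$ and apply the linear bound to each coefficient. Proposition 1 supplies that step. They assume that the tail of the expansion is negligible, and we make no claim about the tail.

## 6 Error Bound for PDE

Consider $av_x+bv_y+cv=f$ with real continuous coefficients. Follow a characteristic $(x',y')=(a,b)$ for $s\ge0$, starting where the boundary data are imposed. Along it, $\eta'+c\eta=r$ and $\eta(0)=0$. This is also the general first-order linear ODE.

Fix $s$ and take the usual integrating factor $w(\tau):=\exp(-\int_\tau^sc)$. Then $(w\eta)'=wr$ and $w(s)=1$, so

$$|\eta(s)|\le\int_0^sw(\tau)\,|r(\tau)|\,\mathrm d\tau. \tag{11}$$

If $c>0$, then $w|r|\le w'\sup|r/c|$ and $\int_0^sw'\le1$. Hence $|\eta|\le\sup|r/c|$, which is the constant bound of Liu et al. (2023, Eq. 31).

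That bound is stated there for $c\ne0$, but the sign matters. For $v_x-v=0$ on $[0,1]^2$ with $v(0,y)=0$, the function $u=e^x-1$ has $|r/c|=1$, while its error at $x=1$ is $e-1>1$. Both PDE experiments in that paper have $c>0$.

## 7 Relevant Examples

We evaluate the bounds exactly for the three scalar operators tested by Liu et al. (2023), with the manufactured residual $r\equiv1$.

| $\mathcal L$ | $\eta(t)$ | $\mathcal B_{tight}(t)$ | Closed-form bound |
|---|---|---|---|
| $D^2+3D+2$ | $(1-e^{-t})^2/2$ | $(1-e^{-t})^2/2$ | $1/2$, by Eq. 3 |
| $D^2+1$ | $1-\cos t$ | $t^2/2$ | $t^2/2$, by Eq. 3 |
| $D^2-D$ | $e^t-1-t$ | $e^t-1-t$ | $t^2e^t/2$, by Eq. 8 |

Eq. 7 explains the equalities in the first and third rows. When the roots are real and $r$ has one sign, the triangle inequality loses nothing.

Eq. 8 also helps under weak damping. For roots $-\epsilon\pm i$, Eq. 3 gives $R_{\max}/\epsilon^2$, which diverges as $\epsilon\downarrow0$. The choice $S=\emptyset$ gives $R_{\max}t^2/2$ for every $\epsilon\ge0$.

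## 8 Conclusion and Future Work

The tight and loose bounds are two estimates of one integral, and the system bounds follow from its one-variable matrix version. The formula also shows where accuracy is lost. The tight bound discards the phase of the integrand, while the loose bound further replaces $|r|$ by its maximum and enlarges the domain. Retaining part of the phase is a natural way to seek inexpensive, sharper bounds for oscillatory equations.

## Appendix A: Proof of Propositions in Section 5.1

### A.1 Proof of Tight and Loose Bounds

**Proof of Proposition 1.** Fix $t\in(0,T]$, the case $t=0$ being trivial, and put $F(s):=e^{\lambda\cdot s}\eta(t-|s|)$ on $\Delta_n(t)$. By the product rule, applying $-\partial_j=-\partial/\partial s_j$ to a function of this form replaces $\eta$ by $(D-\lambda_j)\eta$. Hence

$$(-\partial_1)\cdots(-\partial_n)F(s)=e^{\lambda\cdot s}\,r(t-|s|).$$

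Integrate over $\Delta_n(t)$ in the order $s_1,\dots,s_n$. Each upper endpoint lies on the face $|s|=t$, where $F$ and its derivatives of order less than $n$ vanish by Eq. 2. So the $j$-th integration just deletes $-\partial_j$ and sets $s_j=0$. The left side becomes $F(0)=\eta(t)$, which proves Eq. 7.

Written out using Eq. 4, the definition of $\mathcal B_{tight}$ is

$$\mathcal B_{tight}(t)=\int_{\Delta_n(t)}e^{\mu\cdot s}\,\big|r(t-|s|)\big|\,\mathrm ds. \tag{12}$$

This integrand is the modulus of the integrand in Eq. 7, so $|\eta(t)|\le\mathcal B_{tight}(t)$.

Suppose every $\mu_j\le0$. In Eq. 12, the $Z$ coordinates with $\mu_j=0$ lie in $\Delta_Z(t)$. Letting each of the others range over $[0,\infty)$ gives

$$\mathcal B_{tight}(t)\le R_{\max}\,\operatorname{vol}\Delta_Z(t)\prod_{j:\,\mu_j<0}\int_0^\infty e^{\mu_js_j}\,\mathrm ds_j=\mathcal B_{loose}(t).\qquad\blacksquare$$

### A.2 Unstable Roots and Inexact Initial Conditions

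Propositions 1 and 2 do not depend on this subsection.

**Proof of Eq. 8.** In Eq. 12, the $m$ coordinates outside $S$ lie in $\Delta_m(t)$, and together they contribute a factor of at most $e^{\alpha t}$ to $e^{\mu\cdot s}$. Bound $|r|$ by $R_{\max}$ and let the coordinates in $S$ range over $[0,\infty)$. $\blacksquare$

**Inexact initial conditions.** If the initial data of $\eta$ do not vanish, let $\delta_j$ be the value of $\prod_{k>j}(D-\lambda_k)\eta$ at $0$. The upper endpoint of the $j$-th integration in A.1 then adds

$$\delta_j\int_{\Delta_{n-j}(t)}\exp\Big(\lambda_j\big(t-\textstyle\sum_{k>j}s_k\big)+\sum_{k>j}\lambda_ks_k\Big)\,\mathrm ds_{j+1}\cdots\mathrm ds_n$$

to the right side of Eq. 7. Taking moduli, and writing $E_j(t):=e^{\mu_jt}$, we obtain

$$|\eta|\le\mathcal B_{tight}+\sum_{j=1}^n|\delta_j|\,\mathcal I_{\mu_n}\cdots\mathcal I_{\mu_{j+1}}E_j.$$

The right side is Eq. 5 with each $\mathcal I_{\mu_j}\psi$ replaced by $\mathcal I_{\mu_j}\psi+|\delta_j|E_j$. This is the extension indicated in footnote 1 of Liu et al. (2023).

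## Appendix B: Proof of Propositions in Section 5.2

**Proof of Proposition 2.** Put $F(s):=e^{-sA}\boldsymbol\eta(t-s)$. Then $-F'(s)=e^{-sA}\mathbf r(t-s)$ and $F(t)=\mathbf 0$, so

$$\boldsymbol\eta(t)=P\int_0^te^{-sJ}P^{-1}\mathbf r(t-s)\,\mathrm ds. \tag{13}$$

Each block is $J_k=\lambda_k\mathrm{Id}+N$, with $N$ the nilpotent shift, so $e^{-sJ_k}=e^{-\lambda_ks}\sum_m(-sN)^m/m!$. The entries on its $m$-th superdiagonal therefore have modulus $e^{-\mu_ks}s^m/m!$.

These moduli are exactly the kernels of the entries of $\boldsymbol{\mathcal I}$, by Cauchy's formula for repeated integration:

$$\mathcal I_{\mu}^{m+1}\psi(t)=\int_{\Delta_{m+1}(t)}e^{\mu|s|}\psi(t-|s|)\,\mathrm ds=\int_0^te^{\mu\sigma}\frac{\sigma^m}{m!}\,\psi(t-\sigma)\,\mathrm d\sigma.$$

For the second equality, replace the last coordinate by $\sigma=|s|$; the other $m$ coordinates then range over $\Delta_m(\sigma)$. Thus

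$$\boldsymbol{\mathcal I}[\boldsymbol\psi](t)=\int_0^t\big(e^{-sJ}\big)^{|\cdot|}\,\boldsymbol\psi(t-s)\,\mathrm ds. \tag{14}$$

### B.1 Elementwise Bound

Apply the triangle inequality to each entry of Eq. 13. By Eq. 14, the result is Eq. 9.

### B.2 Norm Bound

Every entry of $P^{-1}\mathbf r$ has modulus at most $\|P^{-1}\|\,\|\mathbf r\|$. By Eq. 14, the integral in Eq. 13 is therefore bounded in modulus, entry by entry, by $\|P^{-1}\|\,\boldsymbol{\mathcal I}[\|\mathbf r\|\mathbf 1](t)$. Taking norms and multiplying by $\|P\|$ gives Eq. 10. $\blacksquare$
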